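\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\C{\mathbb C}
\def\R{\mathbb R}
\def\PP{\overline{\mathbb P}}
\def\M{\mathcal M}
\def\N{\mathcal N}
\def\GP{\mathcal{GP}}
\def\GPE{\mathcal{GPE}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\newcommand{\sm}[1]{\left(\begin{smallmatrix}#1\end{smallmatrix}\right)}

\begin{document}
\title[Even generalized positive functions of non-commuting variables]
{Least state space realizations of even generalized positive
rational functions of non-commuting variables}
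\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We extend the realization theorem of Alpay and Lewkowicz for even
generalized positive functions to any number of non-commuting
variables. The functions are complex matrix-valued, rational and
analytic at infinity. Positivity is required on tuples of
skew-Hermitian matrices, where singularities are allowed. We show that
positivity is equivalent to a linear matrix inequality of the size of a
minimal realization. We then find the least degree of a (rectangular)
factor $G$ in $\Psi=GG^{\#}$. It equals $q-\kappa$, where $q$ is the
degree of $\Psi$ and $\kappa$ is the dimension of any maximal neutral
invariant subspace. We also give a sharp bound on the number of columns
of $G$. In one variable the least degree is always $q/2$. In several
variables an arbitrarily small static output feedback can raise it from
$q/2$ to $q$.
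\end{abstract}
\maketitle

\section{Introduction}

The Positive Real Lemma, or Kalman-Yakubovich-Popov Lemma, expresses
positivity of a rational function as a matrix inequality on its
realization. Alpay and Lewkowicz \cite[Theorem 1.1]{AL} combined it
with Youla's factorization theorem to describe the realizations of
functions which are positive semidefinite on the imaginary axis. They
also treated the skew-Hermitian case. Here we extend their theorem to
$d$ non-commuting variables and determine exactly how many states it
requires.

Let $\C_+$ be the open right half-plane and $\PP_k$ the set of
$k\times k$ positive semidefinite matrices. For a multi-index
$n=(n_1,\ldots,n_d)$ of non-negative integers put $|n|=\sum_j n_j$ and
$\C^n=\C^{n_1}\oplus\cdots\oplus\C^{n_d}$, and let $E_j$ be the
projection onto the $j$-th summand. Multi-indices are compared
entrywise. A linear map between two such spaces is {\em structured} if
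it maps the $j$-th summand into the $j$-th summand for each $j$.

Throughout, a {\em rational function} of $s=(s_1,\ldots,s_d)$ is one
which is analytic at infinity, in the sense that it has a
(Givone-Roesser) realization
\begin{equation}\label{real}
F(s)=C(\Delta(s)-A)^{-1}B+D,\qquad \Delta(s)=\sum_{j=1}^dE_js_j,
\qquad L:=\sm{A&B\\C&D}.
\end{equation}
Here $A$ acts on $\C^n$, and $n$ is the {\em size} of $L$. A tuple $S$
of $N\times N$ matrices is {\em regular} if
$\sum_jE_j\otimes S_j-A\otimes I_N$ is non-singular, and then
\[
F(S)=(C\otimes I_N)\Big(\sum_jE_j\otimes S_j-A\otimes I_N\Big)^{-1}
(B\otimes I_N)+D\otimes I_N .
\]
Two realizations give the same function if their values agree at all
common regular tuples. Among the sizes of the realizations of $F$ there
is a least one, the {\em degree} $\deg F$. Realizations of this size
are {\em minimal}, see Theorem \ref{kalman}. Similarity of realizations
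always means structured similarity.

Put $F^{\#}(S):=F(-S_1^*,\ldots,-S_d^*)^*$. A $p\times p$-valued
function $\Psi$ is {\em even} if $\Psi^\#=\Psi$, and {\em odd}, written
$\Psi\in{\mathcal Odd}$, if $\Psi^\#=-\Psi$. It is {\em generalized
positive}, written $\Psi\in\GP$, if for every $N$
\begin{equation}\label{GP}
\Psi(S)+\Psi(S)^*\in\PP_{pN}\quad
\text{for all regular tuples $S$ of skew-Hermitian $N\times N$ matrices.}
\end{equation}
The even members of $\GP$ form the class $\GPE$. For $d=1$ these are
the classes of \cite{AL}, since a skew-Hermitian matrix is unitarily
diagonalizable, and $\deg$ is the McMillan degree.

We call a subspace $\M\subset\C^n$ {\em invariant} if it is invariant
under $A$ and under all the $E_j$. Its dimension is the multi-index
$(\dim E_j\M)_j$. It is {\em $H_2$-neutral} if $y^*H_2x=0$ for all
$x,y\in\M$. The following is our main result.

\begin{theorem}\label{main}
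Let $\Psi$ be a $p\times p$-valued rational function of $d$
non-commuting variables, analytic at infinity. Let $L$ be a minimal
realization of $\Psi$ and $q=\deg\Psi$.
\smallskip

{\bf A}. The following are equivalent.
\begin{itemize}
\item[(i)] $\Psi\in\GPE$.
\item[(ii)] There are structured, Hermitian, non-singular $H_1,H_2$
such that $H=\diag\{H_1,I_p\}$ and $M=\diag\{H_2,iI_p\}$ satisfy
\[
HL+L^*H\in\PP_{|q|+p},\qquad ML+(ML)^*=0 .
\]
\item[(iii)] For some $n$ and $m$, the function $\Psi$ has a
realization of the form
\begin{equation}\label{cascade}
\left(\begin{array}{cc|c}
\hat A&\hat B\hat B^*&\hat B\hat D^*\\
0&-\hat A^*&-\hat C^*\\ \hline
\hat C&\hat D\hat B^*&\hat D\hat D^*
\end{array}\right),\qquad
\hat A:\C^n\to\C^n,\quad \hat D\in\C^{p\times m}.
\end{equation}
Equivalently, $\Psi=GG^\#$ for a $p\times m$-valued rational $G$ with
$\deg G\le n$.
\end{itemize}
\smallskip

{\bf B}. Let $\Psi\in\GPE$. Then $H_2$ is unique, and all
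$H_2$-neutral invariant subspaces which are maximal under inclusion
have the same dimension $\kappa$. Moreover:
\begin{itemize}
\item[(a)] A realization \eqref{cascade} with a given $n$ exists if and
only if
\[
n\ge q-\kappa .
\]
In particular, $L$ is similar to one of the form \eqref{cascade} if and
only if $q=2\kappa$.
\item[(b)] If $\Psi=GG^\#$ with $G$ rational and $p\times m$-valued,
then $G=G_0\Theta$ for rational $G_0,\Theta$, where $\Theta$ is square,
$\Theta\Theta^\#=I_m$ and $\deg G_0=q-\kappa$. Thus the least $n$ and
the least $m$ are attained together.
\item[(c)] For $n=q-\kappa$ one can take $m=p+|n|-\max_jn_j$. For every
$n$ and every $p\ge\max_jn_j$ there is a $p\times p$-valued
$\GPE$ function with $q-\kappa=n$, none of whose rational factors has
fewer columns.
\item[(d)] A pair $(q,\kappa)$ arises from a $\GPE$ function, for some
$p$, if and only if all $q_j$ are even, $0\le2\kappa\le q$, and the
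number of non-zero entries of $q-2\kappa$ is different from one.
\end{itemize}
\smallskip

{\bf C}. The following are equivalent.
\begin{itemize}
\item[(i)] $\Psi\in{\mathcal Odd}$.
\item[(ii)] $HL+L^*H=0$ with $H=\diag\{\hat H,I_p\}$, for some
structured, Hermitian, non-singular $\hat H$.
\item[(iii)] Up to similarity, $JA$ and $D$ are skew-Hermitian and
$C=-B^*J$, where $J$ is diagonal with diagonal entries $\pm1$.
\end{itemize}
\end{theorem}

For $d=1$, item (d) forces $\kappa=q/2$ and item (c) gives $m=p$. This
is the theorem of \cite{AL}, see the end of Section \ref{sec:min}. For
$d\ge2$, items (c) and (d) show that neither $n=q/2$ nor $m=p$ can be
retained.

The new content is in parts {\bf A} and {\bf B} for $d\ge2$.
Part {\bf C} and the equation for $H_2$ are, up to a change of
variables, due to Alpay and Kalyuzhny\u{\i}-Verbovetzki\u{\i}
\cite{AK}. That some factorization $\Psi=GG^\#$ exists over the free
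skew field is Vol\v{c}i\v{c}'s solution of the non-commutative
Hilbert's 17th problem \cite{V,JKV}. Those works give upper bounds in
terms of the complexity of a rational expression for $\Psi$. Part
{\bf B} gives the exact minimum, which never exceeds $\deg\Psi$.

The proof rests on the following version of the Positive Real Lemma. It
assumes neither stability, nor strict positivity, nor the absence of
skew-Hermitian singularities. Controllability and observability are
recalled in Section \ref{sec:back}.

\begin{theorem}\label{PRL}
Let $L$ be a controllable realization, of size $n$, of a
$p\times p$-valued rational function $\Psi$. The following are
equivalent.
\begin{itemize}
\item[(i)] $\Psi\in\GP$.
\item[(ii)] Condition \eqref{GP} holds for the single value $N=|n|+p$.
\item[(iii)] $HL+L^*H\in\PP_{|n|+p}$ with $H=\diag\{\hat H,I_p\}$, for
some structured Hermitian $\hat H$.
\end{itemize}
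If $L$ is also observable, every such $\hat H$ is non-singular.
\end{theorem}

In one variable, a $\GPE$ closed loop function, like any $\GPE$
function, has a factor of half its degree. Our application shows how
far this fails for $d\ge2$.

\begin{proposition}\label{feedback}
Let $\psi(s)=\sum_j\psi_j(s_j)$, where each $\psi_j$ is a scalar $\GPE$
function of one variable, vanishing at infinity, of McMillan degree
$q_j$. Then $\deg\psi=q$ and the least degree of a factor of $\psi$ is
$q/2$. If at least two of the $q_j$ are non-zero, then for every
$\gamma>0$ the closed loop function $(1+\gamma\psi)^{-1}\psi$ is in
$\GPE$, has degree $q$, and the least degree of its factors is $q$.
\end{proposition}

The paper is organized as follows. Section \ref{sec:back} discusses
earlier work and collects the known facts we use. Theorem \ref{PRL} is
proved in Section \ref{sec:PRL} and Theorem \ref{main} {\bf A} in
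Section \ref{sec:A}. Section \ref{sec:min} proves part {\bf B}, except
for the examples needed in item (d). Part {\bf C} is derived in Section
\ref{sec:odd}. In Section \ref{sec:fb} we prove Proposition
\ref{feedback}, which supplies those examples.

\section{Background and perspective}\label{sec:back}

In one variable, the Positive Real Lemma for $\GP$ functions is in
\cite{DDGK}. Factorization of $\GPE$ functions goes back to Youla
\cite{Y}, see \cite[Chapter 10]{BGKR} for a state space treatment and
\cite{ACLS} for a quaternionic version.

In several non-commuting variables, \cite{AK} characterizes the
realizations of functions satisfying an identity on skew-Hermitian
tuples, namely $J$-unitary and selfadjoint functions. Positive odd
functions are treated in \cite[Theorem 5.1]{HMVW}. Bounded real lemmas,
which concern functions contractive on a non-commutative ball or
polydisk, are in \cite{BGM2,BGH}. A related result for bounded
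selfadjoint uncertainties is in \cite{MIF}.

Positive non-commutative polynomials are sums of Hermitian squares, by
Helton \cite{H} and McCullough \cite{Mc}. Klep, Pascoe and
Vol\v{c}i\v{c} \cite{KPV} extended this to rational functions without
Hermitian singularities, see also \cite{P} and the refinements through
realizations in \cite[Appendix A]{HKMV}. Singularities were admitted in
\cite{V}. Jindal, Klep and Vol\v{c}i\v{c} \cite{JKV} corrected an
extension argument in \cite{V} and allowed matrix and operator
coefficients.

In \cite{V,JKV} the entries of the factor lie in the span of all
products of $2\tau+1$ elements of a set containing the subexpressions
of $\Psi$ and their adjoints. Here $\tau$ is a measure of complexity,
which adds under multiplication and doubles under inversion. By
comparison, our matrix inequality has order $|q|+p$. Those papers also
cover spectrahedral constraints and functions with no scalar regular
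point, which we do not. For a different notion of positivity, on the
Fock space, factorizations with degree bounds are in \cite{JM}. None of
these factorization theorems is used below.
\smallskip

We turn to the tools. Given a realization, let $\mathcal R$ be the
smallest invariant subspace containing $\ran B$, and $\mathcal O$ the
largest invariant subspace in $\ker C$. The realization, or the pair
$A,B$, is {\em controllable} if $\mathcal R=\C^n$. It is
{\em observable} if $\mathcal O=0$. The next result is in \cite{BGM1},
see also \cite[Sections 2, 3]{AK}, in the variables $z_j=s_j^{-1}$.

\begin{theorem}\label{kalman}
The realization induced on $\mathcal R/(\mathcal R\cap\mathcal O)$ is
controllable and observable, and realizes the same function. Two
controllable and observable realizations of a function are related by a
unique structured similarity. Hence every realization of $F$ has size
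at least $\deg F$, with equality if and only if it is controllable and
observable.
\end{theorem}

For each $N$ the regular tuples form a non-empty Zariski open set, and
a polynomial vanishing on all skew-Hermitian tuples is zero. So the
regular tuples are dense among the skew-Hermitian ones, and \eqref{GP}
does not depend on the realization.

The following is the series connection used in \cite{AL}. The
computation does not depend on $d$.

\begin{observation}\label{series}
If $\sm{\hat A&\hat B\\ \hat C&\hat D}$ realizes $G$, then
$\sm{-\hat A^*&-\hat C^*\\ \hat B^*&\hat D^*}$ realizes $G^\#$. In
particular $\deg G^\#=\deg G$. The product $GG^\#$ is realized by
\eqref{cascade}, with the projections $\diag\{E_j,E_j\}$. This
realization, minimal or not, satisfies both relations of
Theorem \ref{main} {\bf A} (ii), with $H_1=\sm{0&I\\I&0}$ and
$H_2=i\sm{0&-I\\I&0}$.
\end{observation}

In terms of blocks, the equation $ML+(ML)^*=0$ reads
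\begin{equation}\label{H2}
H_2A+A^*H_2=0,\qquad C=iB^*H_2,\qquad D=D^* .
\end{equation}

\begin{lemma}[cf. \cite{AK}]\label{even}
Let $L$ be a minimal realization of $\Psi$. Then $\Psi$ is even if and
only if \eqref{H2} has a structured, Hermitian, non-singular solution
$H_2$. This solution is unique.
\end{lemma}

\begin{proof}
By Theorem \ref{kalman} and Observation \ref{series}, $\Psi=\Psi^\#$ if
and only if $D=D^*$ and there is a structured non-singular $T$ with
$TA=-A^*T$, $TB=-C^*$ and $C=B^*T$. Such a $T$ is unique. The matrix
$-T^*$ satisfies the same equations, so $T=iH_2$ with $H_2$ Hermitian.
The equations then become \eqref{H2}.
\end{proof}

By \eqref{H2}, if $\M$ is invariant then so is
$\M^{[\perp]}:=(H_2\M)^\perp$, and its dimension is $q-\dim\M$. A
neutral $\M$ lies in $\M^{[\perp]}$, so $2\dim\M\le q$. For a single
matrix, the common dimension in the next lemma is the order of
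neutrality of \cite{LMZ}.

\begin{lemma}\label{kappa}
All maximal $H_2$-neutral invariant subspaces have the same dimension.
\end{lemma}

\begin{proof}
Let $\M,\N$ be two of them. The subspace $\M+(\N\cap\M^{[\perp]})$ is
neutral and invariant. By maximality $\N\cap\M^{[\perp]}=\M\cap\N$, and
likewise $\M\cap\N^{[\perp]}=\M\cap\N$. So the pairing $y^*H_2x$ on
$E_j\M\times E_j\N$ has $E_j(\M\cap\N)$ as both its left and its right
kernel. Hence $\dim E_j\M=\dim E_j\N$.
\end{proof}

\section{Proof of Theorem \ref{PRL}}\label{sec:PRL}

Fix a controllable pair $A,B$ of size $n$ with $p$ inputs, and put
$k=|n|+p$. For structured Hermitian $K$ define
\[
V(s)=\begin{pmatrix}(\Delta(s)-A)^{-1}B\\ I_p\end{pmatrix},\qquad
\Lambda(K)=\begin{pmatrix}KA+A^*K&KB\\ B^*K&0\end{pmatrix}.
\]
The upper block $X$ of $V$ satisfies $AX+B=\Delta X$. Since
$\Delta^\#=-\Delta$ and $K$ commutes with $\Delta$,
\begin{equation}\label{null}
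V^\#\Lambda(K)V=X^\#K\Delta X-X^\#\Delta KX=0 .
\end{equation}

We identify $\C^a\otimes\C^N$ with $\C^{a\times N}$, so that
$P\otimes S$ acts by $X\mapsto PXS^T$. Note that $S^T$ is
skew-Hermitian whenever $S$ is. Write $X_j$ for the $j$-th block row of
$X$. For a regular tuple $S$, the matrix $\Xi=\sm{X\\U}$ is the image
of $U\in\C^{p\times N}$ under $V(S)$ if and only if
\begin{equation}\label{state}
X_jS_j^T=(AX+BU)_j,\qquad j=1,\ldots,d .
\end{equation}
If moreover $S$ is skew-Hermitian, then for every Hermitian $Q$
\begin{equation}\label{trace}
\big\langle (V^\#QV)(S)\,U,\,U\big\rangle=\tr(Q\,\Xi\Xi^*).
\end{equation}

\begin{lemma}\label{start}
There are a regular tuple $S$ of skew-Hermitian $k\times k$ matrices
and a non-singular $k\times k$ matrix $\Xi$ satisfying \eqref{state}.
\end{lemma}

\begin{proof}
Put $\Gamma_j=\sm{E_jA&E_jB\\0&0}$. Let $b_1,\ldots,b_p$ be the
standard basis of $0\oplus\C^p$. As long as it is possible, append a
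vector $b_l=\Gamma_{j(l)}b_{\pi(l)}$, with $\pi(l)<l$, which is
independent of the preceding ones. When the process stops, the span is
$\mathcal S\oplus\C^p$, where $\mathcal S$ is invariant and contains
$\ran B$. By controllability we have obtained a basis $b_1,\ldots,b_k$.

Write $(b_1\ \cdots\ b_k)=\sm{X\\U}$. Let $T_j\in\C^{k\times k}$ have
entry $1$ at the positions $(\pi(l),l)$ with $l>p$ and $j(l)=j$, and
zeros elsewhere. Then
\begin{equation}\label{T}
X=\sum_jE_j(AX+BU)T_j .
\end{equation}
The $T_j$ are strictly upper triangular, so $X$ is the only solution of
\eqref{T}.

Now keep $U$ fixed and vary $T$. The tuples $T$ for which \eqref{T} has
a unique solution $X$, and $\sm{X\\U}$ is non-singular, form a
non-empty Zariski open set. This set contains a tuple of non-singular
skew-Hermitian matrices. Take $S_j^T=T_j^{-1}$.
\end{proof}

The separation argument below follows Rantzer's proof of the classical
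lemma \cite{R}. The difficulty, as in \cite{V,JKV}, is that the tuple
produced by separation need not be regular. We overcome it by moving
along an analytic path which starts at the regular tuple of
Lemma \ref{start}.

\begin{proposition}\label{KYP}
Let $A,B$ be controllable and let $Q$ be a Hermitian $k\times k$
matrix.
\begin{itemize}
\item[(I)] Suppose that $(V^\#QV)(S)$ is positive semidefinite for all
regular tuples of skew-Hermitian $k\times k$ matrices. Then
$Q+\Lambda(K)\in\PP_k$ for some structured Hermitian $K$.
\item[(II)] In (I) one can choose $K$ so that
$\rank(Q+\Lambda(K))\le k-\max_jn_j$.
\item[(III)] If $V^\#QV=0$, then $Q=\Lambda(K)$ for some structured
Hermitian $K$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $S^0,\Xi_0$ be given by Lemma \ref{start}, and let $\mathcal L$ be
the real linear space of all $\Lambda(K)$. The matrix
$Z_0=\Xi_0\Xi_0^*$ is positive definite. By \eqref{null} and
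\eqref{trace}, it is orthogonal to $\mathcal L$ in the trace inner
product.
\smallskip

(I) The cone $\PP_k+\mathcal L$ is closed. Indeed, if
$P_\nu+\Lambda(K_\nu)$ converges, with $P_\nu\in\PP_k$, then
$\tr(P_\nu Z_0)$ is bounded, so a subsequence of $P_\nu$ converges. By
the separation theorem it therefore suffices to show that
$\tr(QZ_1)\ge0$ for every $Z_1\in\PP_k$ orthogonal to $\mathcal L$.

For $0\le t<1$ put
\[
Z_t=(1-t)Z_0+tZ_1,\qquad
\Xi_t=\sm{X(t)\\U(t)}=Z_t^{1/2}Z_0^{-1/2}\Xi_0,\qquad Y=AX+BU .
\]
As $Z_t$ is positive definite, $\Xi_t$ is non-singular and real
analytic in $t$. Moreover $\Xi_t\Xi_t^*=Z_t$. For every Hermitian
$K=\diag\{K_1,\ldots,K_d\}$ we thus have
\[
0=\tr(\Lambda(K)Z_t)=\sum_j\tr\big(K_j(Y_jX_j^*+X_jY_j^*)\big).
\]
Hence each $Y_jX_j^*$ is skew-Hermitian.

The matrix $X_j$ has full row rank. Put $X_j^+=X_j^*(X_jX_j^*)^{-1}$
and $\Pi_j=X_j^+X_j$, and define $S(t)$ by
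\[
S_j(t)^T=X_j^+Y_j-(X_j^+Y_j)^*-X_j^+Y_j\Pi_j
+(I-\Pi_j)(S_j^0)^T(I-\Pi_j).
\]
If $n_j=0$, this means $S_j(t)=S^0_j$. The tuple $S(t)$ is real
analytic in $t$ and has three further properties.
\begin{itemize}
\item It is skew-Hermitian, because
$X_j^+Y_j\Pi_j=X_j^+(Y_jX_j^*)(X_j^+)^*$.
\item It satisfies \eqref{state} with $\Xi_t$. Indeed
$X_j(I-\Pi_j)=0$ and $-X_jY_j^*(X_j^+)^*=Y_jX_j^*(X_j^+)^*=Y_j\Pi_j$,
so $X_jS_j(t)^T=Y_j$.
\item $S(0)=S^0$, because $X_j^+Y_j=\Pi_j(S_j^0)^T$ at $t=0$.
\end{itemize}
Thus $\det\big(\sum_jE_j\otimes S_j(t)-A\otimes I\big)$ is analytic on
$[0,1)$ and non-zero at $t=0$. Its zeros are isolated, so $S(t)$ is
regular along a sequence $t\to1$. For these $t$, the hypothesis and
\eqref{trace} give $\tr(QZ_t)\ge0$. In the limit $\tr(QZ_1)\ge0$.
\smallskip

(II) If $\Lambda(K)=0$, then $\ker K$ is invariant and contains
$\ran B$, so $K=0$. Also, $\tr((Q+\Lambda(K))Z_0)$ does not depend on
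$K$. Hence the set of solutions $K$ in (I) is compact. Take a solution
of largest trace and put $P=Q+\Lambda(K)$.

Suppose that $\dim\ker P<n_j$ for some $j$. For
$h\in\C^{n_j}\subset\C^n$ put $a=\sm{h\\0}$ and $b=\sm{A^*h\\B^*h}$.
The matrix $hh^*$ is structured and
\[
2\Lambda(hh^*)=2(ab^*+ba^*)=(a+b)(a+b)^*-(a-b)(a-b)^* .
\]
Counting dimensions, there is $h\ne0$ with $a-b\perp\ker P$, that is,
$a-b\in\ran P$. Then $P+\varepsilon\Lambda(hh^*)\in\PP_k$ for small
$\varepsilon>0$. So $K+\varepsilon hh^*$ is a solution of larger trace,
a contradiction.
\smallskip

(III) By (I) some $P=Q+\Lambda(K)$ lies in $\PP_k$. By \eqref{null} and
\eqref{trace}, $\tr(PZ_0)=0$. Hence $P=0$ and $Q=\Lambda(-K)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{PRL}]
Put $Q_L=\sm{0&C^*\\C&D+D^*}$. Then
\begin{equation}\label{QL}
V^\#Q_LV=\Psi+\Psi^\#,\qquad HL+L^*H=Q_L+\Lambda(\hat H).
\end{equation}
So (iii) implies (i) by \eqref{null}, (i) trivially implies (ii), and
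(ii) implies (iii) by Proposition \ref{KYP} (I).

Let $\hat H$ be as in (iii) and $\hat Hx=0$. The quadratic form of the
positive semidefinite matrix $HL+L^*H$ vanishes at $\sm{x\\0}$, so this
vector lies in its kernel. This means $\hat HAx=0$ and $Cx=0$. Thus
$\ker\hat H$ is an invariant subspace of $\ker C$, and it is zero if
$L$ is observable.
\end{proof}

\section{Proof of Theorem \ref{main} {\bf A}}\label{sec:A}

\noindent{\boldmath$(i)\Longleftrightarrow(ii)$}\quad
Combine Theorem \ref{PRL} and Lemma \ref{even}.
\medskip

\noindent{\boldmath$(iii)\Longrightarrow(i)$}\quad
A realization of $G$ can be enlarged to any greater size by adding zero
rows and columns. So the two forms of (iii) are equivalent, by
Observation \ref{series}. The function $GG^\#$ is even, and its value
at a skew-Hermitian tuple $S$ is $G(S)G(S)^*$.
\medskip

\noindent{\boldmath$(i)\Longrightarrow(iii)$}\quad
Let $\M$ be a maximal $H_2$-neutral invariant subspace, of dimension
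$\kappa$. We first remove the states in $\M$ and then apply Proposition
\ref{KYP} to the remaining ones.

The orthogonal projection $\Pi$ onto $\M$ is structured. Hence
\[
K_\M:=i(\Pi H_2-H_2\Pi)
\]
is structured and Hermitian. By neutrality,
\begin{equation}\label{KM}
K_\M x=-iH_2x\qquad(x\in\M).
\end{equation}
For $x\in\M$ we also have $Ax\in\M$, so \eqref{H2} gives
\[
(K_\M A+A^*K_\M)x=-i(H_2A+A^*H_2)x=0,\qquad (C+B^*K_\M)x=0 .
\]
In other words, $Q_L+\Lambda(K_\M)$ annihilates $\M\oplus0$.

Choose a structured surjection $R:\C^q\to\C^{q-\kappa}$ with kernel
$\M$, and put $\tilde R=\diag\{R,I_p\}$. There are unique matrices
$A_\M$, $B_\M$ and $Q_\M=Q_\M^*$ such that
\begin{equation}\label{quot}
A_\M R=RA,\qquad B_\M=RB,\qquad
2\tilde R^*Q_\M\tilde R=Q_L+\Lambda(K_\M).
\end{equation}
The pair $A_\M,B_\M$ is a quotient of a controllable pair, so it is
controllable. Let $V_\M$ and $\Lambda_\M$ be attached to it as in
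Section \ref{sec:PRL}. Then $V_\M=\tilde RV$, and \eqref{null} and
\eqref{QL} give
\begin{equation}\label{Popov}
\Psi=V_\M^\#Q_\M V_\M .
\end{equation}
Put $n=q-\kappa$ and $m=p+|n|-\max_jn_j$. By Proposition \ref{KYP} (I)
and (II), there are a structured Hermitian $K$ and a matrix $W$ with
$m$ rows such that
\begin{equation}\label{Lure}
Q_\M+\Lambda_\M(K)=W^*W .
\end{equation}
The function $WV_\M$ has a realization of size $n$, with block rows
$(A_\M\ \,B_\M)$ and $W$. By \eqref{null} and \eqref{Popov},
$G=(WV_\M)^\#$ satisfies $GG^\#=\Psi$. \qed

\section{Minimality of the realization}\label{sec:min}

We now prove Theorem \ref{main} {\bf B}. Its first assertion is
contained in Lemmas \ref{even} and \ref{kappa}. Section \ref{sec:A}
proved the sufficiency of $n\ge q-\kappa$ in (a) and the first
statement of (c). The next result shows that every factor comes from
that construction.

\begin{proposition}\label{all}
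Let $\Psi=F^\#F$, where $F$ is rational and $m\times p$-valued. Then
$\deg F\ge q-\kappa$. Moreover $F=\Phi WV_\M$, where $\M$ is a maximal
$H_2$-neutral invariant subspace, $W$ has $m$ rows and satisfies
\eqref{Lure} for some structured Hermitian $K$, and $\Phi$ is a
rational $m\times m$-valued function with $\Phi^\#\Phi=I_m$.
\end{proposition}

\begin{proof}
{\em Step 1: the degree.} Take a minimal realization
$\sm{\hat A&\hat B\\ \hat C&\hat D}$ of $F^\#$, of size $n$. Then
\[
\sm{A'&B'\\C'&D'}:=\sm{-\hat A^*&-\hat C^*\\ \hat B^*&\hat D^*}
\]
is a minimal realization of $F$. Denote by
$\mathbf A,\mathbf B,\mathbf C$ the state, input and output matrices of
the realization \eqref{cascade} of $\Psi$. They satisfy \eqref{H2} with
$\mathbf H=i\sm{0&-I\\I&0}$.

Let $\mathcal R\subset\C^n\oplus\C^n$ be the smallest invariant
subspace containing $\ran\mathbf B$. By Theorem \ref{kalman} there is a
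structured surjection $\rho:\mathcal R\to\C^q$ with
\[
\rho\mathbf A=A\rho,\qquad\rho\mathbf B=B,\qquad
C\rho=\mathbf C|_{\mathcal R}.
\]
We claim that
\begin{equation}\label{iso}
(\rho\eta)^*H_2\,\rho\xi=\eta^*\mathbf H\xi
\qquad(\xi,\eta\in\mathcal R).
\end{equation}
Consider the subspace of those $\eta$ for which this holds for all
$\xi$. It is invariant, since for both forms the $E_j$ are selfadjoint
and the state matrix is skew-adjoint. It contains $\ran\mathbf B$,
since
$B^*H_2\rho\xi=-iC\rho\xi=-i\mathbf C\xi=\mathbf B^*\mathbf H\xi$.
So it equals $\mathcal R$, as claimed.

Let $\sigma:\mathcal R\to\C^n$ be the projection onto the second
component. It is structured, $\sigma\mathbf A=A'\sigma$ and
$\sigma\mathbf B=B'$. As $A',B'$ is controllable, $\sigma$ is onto. Its
kernel is invariant, and is $\mathbf H$-neutral because it lies in
$\C^n\oplus0$. By \eqref{iso}, $\rho(\ker\sigma)$ is an $H_2$-neutral
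invariant subspace. Let $\M$ be a maximal one containing it, and let
$R$ be as in \eqref{quot}.

The map $R\rho$ vanishes on $\ker\sigma$. Hence $R\rho=\tau\sigma$ for
a structured surjection $\tau:\C^n\to\C^{q-\kappa}$, and
\[
\tau A'=A_\M\tau,\qquad \tau B'=B_\M .
\]
In particular $n\ge q-\kappa$.
\smallskip

{\em Step 2: the factor $\Phi$.} Choose structured coordinates in
$\C^n$ in which $\tau=(0\ \ I)$. With respect to the decomposition
$\ker\tau\oplus(\C^{q-\kappa}\oplus\C^p)$, write
\[
(A'\ \ B')=\begin{pmatrix}A_0&Y\\0&(A_\M\ \,B_\M)\end{pmatrix},\qquad
(C'\ \ D')=(C_0\ \ W).
\]
Let $V',\Lambda'$ be attached to the pair $A',B'$. Then
\begin{equation}\label{Vprime}
V'=\begin{pmatrix}(\Delta-A_0)^{-1}YV_\M\\ V_\M\end{pmatrix},
\qquad F=(C_0\ \ W)V' .
\end{equation}
Compare $\Psi=F^\#F$ with \eqref{Popov}. By Proposition \ref{KYP} (III)
there is a structured Hermitian $K'$ such that
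\begin{equation}\label{Gram}
(C_0\ \ W)^*(C_0\ \ W)=\diag\{0,Q_\M\}+\Lambda'(K').
\end{equation}
Let $K_0$ be the upper left block of $K'$. The upper left block of
\eqref{Gram} is
\begin{equation}\label{Lyap}
C_0^*C_0=K_0A_0+A_0^*K_0 .
\end{equation}
If $K_0x=0$, this gives first $C_0x=0$ and then $K_0A_0x=0$. So
$\ker K_0\oplus0$ is an invariant subspace of $\ker C'$, and $K_0$ is
non-singular by observability.

A structured change of coordinates of the form $\sm{I&*\\0&I}$, which
leaves $\tau$ unchanged, now brings $K'$ to the form $\diag\{K_0,K\}$.
In these coordinates the other blocks of \eqref{Gram} read
\[
C_0^*W=K_0Y,\qquad W^*W=Q_\M+\Lambda_\M(K).
\]
The second equation is \eqref{Lure}. The first says that $Y=B_0W$,
where $B_0=K_0^{-1}C_0^*$. By \eqref{Vprime},
\[
F=\Phi WV_\M,\qquad \Phi:=I_m+C_0(\Delta-A_0)^{-1}B_0 .
\]
Finally, let $\Lambda_0$ be attached to the pair $A_0,B_0$. By
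\eqref{Lyap},
\[
(C_0\ \ I_m)^*(C_0\ \ I_m)=\diag\{0,I_m\}+\Lambda_0(K_0).
\]
The identity \eqref{null} holds for any pair, so $\Phi^\#\Phi=I_m$.
\end{proof}

Step 2 is a state space form of the cancellation of superfluous poles
by all-pass factors. This idea is classical in one variable, see e.g.
\cite{Y,HS}.
\medskip

\noindent{\bf Items (a) and (b).}\quad
Let $\Psi=GG^\#$ and apply Proposition \ref{all} to $F=G^\#$. It gives
$\deg G\ge q-\kappa$, which is the necessity in (a). A realization
\eqref{cascade} of $\Psi$ is similar to $L$ exactly when $2n=q$. Since
$2\kappa\le q$, this is possible exactly when $q=2\kappa$.

For (b) take $G_0=(WV_\M)^\#$ and $\Theta=\Phi^\#$. Then
$\deg G_0\le q-\kappa$, and equality holds by (a). \qed
\medskip

The following example completes the proof of item (c).

\begin{example}
Given $n$, put $r=\max_jn_j$ and let $p\ge r$. Let $B'$ have the block
rows $B_j=(I_{n_j}\ \ 0)\in\C^{n_j\times p}$, and put
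$D=\diag\{0_r,I_{p-r}\}$. Consider the $\GPE$ function
\[
\Psi(s)=D-\sum_jB_j^*B_j\,s_j^{-2}.
\]
On $\C^n\oplus\C^n$ it has the realization
\[
A=\sm{0&I\\0&0},\qquad B=\sm{0\\B'},\qquad C=(-B'^*\ \ 0).
\]
Each $B_j$ is onto, so this realization is controllable and observable.
Thus $q=2n$, and \eqref{H2} holds with $H_2=i\sm{0&-I\\I&0}$.

If a neutral invariant subspace contains $\xi=\sm{w\\x}$, then
$0=\xi^*H_2A\xi=ix^*x$. So $\M=\C^n\oplus0$ is the only maximal one.
Hence $q-\kappa=n$, and we may take $A_\M=0$ and $B_\M=B'$.

We have $\Psi=V_\M^\#\diag\{I,D\}V_\M$. Suppose that $\Psi$ has a
factor with $m$ columns. By Propositions \ref{all} and \ref{KYP} (III),
there are a matrix $W$ with $m$ rows and a structured Hermitian $K$
such that
\[
W^*W=\begin{pmatrix}I&KB'\\B'^*K&D\end{pmatrix}.
\]
The first $r$ diagonal entries of $D$ vanish, hence so do the first $r$
columns of $KB'$. This forces $K=0$. Therefore
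$m\ge\rank W=|n|+p-r$. \qed
\end{example}

We next prove the necessity of the conditions in item (d). The
inequality $2\kappa\le q$ was noted in Section \ref{sec:back}.

\begin{lemma}\label{parity}
For $\Psi\in\GPE$ all $q_j$ are even, and $q-2\kappa$ cannot have
exactly one non-zero entry.
\end{lemma}

\begin{proof}
Take $H$ and $M$ as in Theorem \ref{main} {\bf A} (ii). Using
$ML=-L^*M^*$ we obtain
\[
MH^{-1}(HL+L^*H)H^{-1}M^*=H'L+L^*H',\qquad
H'=\diag\{-H_2H_1^{-1}H_2,\ I_p\}.
\]
So $H_1$ and $-H_2H_1^{-1}H_2$ both solve the inequality of Theorem
\ref{PRL} (iii). All points of the segment between them are then
solutions, and hence are non-singular. It follows that the $j$-th
blocks of the two matrices have the same inertia. But one of these
blocks is congruent to the negative of the other. Hence $q_j$ is even.

Now suppose that only the $j$-th entry of $q-2\kappa$ is non-zero. We
use the notation of Section \ref{sec:A}. The space $\M^{[\perp]}/\M$
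has dimension $q-2\kappa$, and $A$ has an eigenvector in it. So there
is $x\in E_j\M^{[\perp]}$, $x\notin\M$, with
\[
Ax=\lambda x+y,\qquad y\in\M .
\]
The subspace $\M+\C x$ is invariant, so $x^*H_2x\ne0$ by the maximality
of $\M$. Since $0=\re(x^*H_2Ax)=(\re\lambda)\,x^*H_2x$, we get
$\lambda\in i\R$.

Put $v=\sm{Rx\\0}$. By \eqref{quot} and \eqref{KM},
\[
v^*Q_\M v=\re\big(x^*K_\M(\lambda x+y)\big)=\re(-ix^*H_2y)=0 .
\]
Since $A_\M Rx=\lambda Rx$, also $v^*\Lambda_\M(K)v=0$. By \eqref{Lure}
we get $Wv=0$. So $\C Rx$ is a non-zero invariant subspace in the
kernel of the output matrix of $WV_\M$. This realization, of size
$q-\kappa$, is therefore not minimal, contrary to item (a).
\end{proof}

We close the section by recovering \cite[Theorem 1.1 {\bf A}]{AL}. Let
$d=1$. By Lemma \ref{parity} we have $q=2\kappa$. So realizations
\eqref{cascade} with $m=p$ exist whenever $2n\ge q$, and every minimal
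realization is similar to one of them.

The spectral subspace of $A$ for $\C_+$ is neutral. Indeed, for $x,y$
in it, $y^*H_2x=(e^{tA}y)^*H_2e^{tA}x\to0$ as $t\to-\infty$. If $\M$ is
chosen to contain it, then $\hat A=-A_\M^*$ has its spectrum in
$\overline{\C_+}$, as in \cite{AL}.

For non-minimal $L$, condition (ii) is proved in \cite{AL} for the
realizations \eqref{cascade}, and Observation \ref{series} covers these
for every $d$. It need not hold for other non-minimal realizations, as
$A=I$, $B=C^*=0$, $D=0$ shows.

\section{Odd systems}\label{sec:odd}

\noindent{\bf Proof of Theorem \ref{main} C}
\smallskip

\noindent{\boldmath$(i)\Longleftrightarrow(ii)$}\quad
By \eqref{QL}, $\Psi$ is odd if and only if $V^\#Q_LV=0$. By
\eqref{null} and Proposition \ref{KYP} (III), this holds if and only if
$Q_L+\Lambda(\hat H)=0$ for some structured Hermitian $\hat H$. Such an
$\hat H$ is non-singular by Theorem \ref{PRL}.
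\medskip

\noindent{\boldmath$(ii)\Longleftrightarrow(iii)$}\quad
A structured similarity of $L$ acts on $\hat H$ by congruence, block by
block. So we may assume that $\hat H=J$ is diagonal with diagonal
entries $\pm1$. The blocks of $HL+L^*H=0$ are then $JA+A^*J=0$,
$C+B^*J=0$ and $D+D^*=0$. \qed

\section{Static output feedback - $\GPE$ functions}\label{sec:fb}

Let $\psi$ be a scalar function realized by $\sm{A&B\\C&0}$. The
feedback $u=-\gamma y+u'$ produces the closed loop function
$\psi_{\rm cl}=(1+\gamma\psi)^{-1}\psi$. It is realized by the same $B$
and $C$, with $A_{\rm cl}=A-\gamma BC$. If $\gamma>0$ and $\psi(S)$ is
positive semidefinite, so is $\psi_{\rm cl}(S)$. Thus this feedback
preserves $\GPE$, as it does in one variable \cite[Section 7]{AL}.

\begin{proof}[Proof of Proposition \ref{feedback}]
Let $A_j,b_j,c_j$ be a minimal realization of $\psi_j$ on $\C^{q_j}$.
Then $\psi$ is realized by $A=\diag\{A_1,\ldots,A_d\}$, the column $B$
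of the $b_j$ and the row $C$ of the $c_j$. The invariant subspaces are
the direct sums of $A_j$-invariant subspaces. So this realization is
controllable and observable, and $\deg\psi=q$.

By the case $d=1$ we have $\psi_j=g_jg_j^\#$ with $g_j$ of McMillan
degree $q_j/2$. The row $G=(g_1(s_1)\ \cdots\ g_d(s_d))$ is a factor of
$\psi$ of degree at most $q/2$. This is the least degree, since
$q-\kappa\ge q/2$.

Now let at least two of the $q_j$ be non-zero. We show that
$A_{\rm cl}$ has no invariant subspace other than $0$ and $\C^q$. Let
$\N\ne0$ be invariant for $A_{\rm cl}$. If $C\N=0$, then $\N$ is also
invariant for $A$, contrary to observability. So there are $j$ and
$x\in E_j\N$ with $c_jx\ne0$. For $l\ne j$,
\[
E_lA_{\rm cl}\,x=-\gamma(c_jx)\,b_l ,
\]
so $b_l\in E_l\N$. The space $E_l\N$ is invariant under
$A_l-\gamma b_lc_l$, and hence under $A_l$. By controllability,
$E_l\N=\C^{q_l}$ for all $l\ne j$. Choose $l\ne j$ with $q_l\ne0$. Then
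$c_l$ does not vanish on $E_l\N$, and the same argument gives
$E_j\N=\C^{q_j}$. Thus $\N=\C^q$.

As $B\ne0$ and $C\ne0$, the closed loop realization is minimal, so
$\deg\psi_{\rm cl}=q$. The whole space is not neutral, so $\kappa=0$.
The claim follows from Theorem \ref{main} {\bf B} (a).
\end{proof}

\noindent{\bf End of the proof of Theorem \ref{main} B (d).}\quad
Let $q,\kappa$ satisfy the stated conditions. The one variable function
$(-1)^ls^{-2l}$, $l\ge1$, is in $\GPE$ and has McMillan degree $2l$.
Proposition \ref{feedback} and its proof therefore provide two scalar
$\GPE$ functions. The first, $\phi$, has degree $2\kappa$ and a neutral
invariant subspace $\M=\M^{[\perp]}$ of dimension $\kappa$. The second,
$\chi$, has degree $q-2\kappa$ and no non-zero neutral invariant
subspace. If one of these degrees is zero, we take the zero function.

The direct sum of their minimal realizations is a minimal realization
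of $\diag\{\phi,\chi\}$, of size $q$, and its $H_2$ is the direct sum
of theirs. A neutral invariant subspace containing $\M\oplus0$ lies in
$(\M\oplus0)^{[\perp]}=\M\oplus\C^{q-2\kappa}$. So it has the form
$\M\oplus\N$ with $\N$ neutral and invariant, and $\N=0$. Hence
$\M\oplus0$ is maximal, and its dimension is $\kappa$. \qed

\begin{example}
The function $\psi=-s_1^{-2}-s_2^{-2}$ has degree $(2,2)$ and the
factor $G=(s_1^{-1}\ \ s_2^{-1})$, of degree $(1,1)$. For every
$\gamma>0$, the function $(1+\gamma\psi)^{-1}\psi$ still has a minimal
realization with four states, which satisfies Theorem \ref{main}
{\bf A} (ii). Its smallest realization of the form \eqref{cascade} has
eight states. \qed
\end{example}

\end{document}
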